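# The price of the manifold hypothesis for response-based embeddings of black-box generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Data Kernel Perspective Space embedding represents generative models by classical multidimensional scaling of their responses to $m$ queries, each replicated $r$ times. The concentration bound of Acharyya, Agterberg, Park and Priebe requires the population configuration to have constant rank $d$. As a sufficient condition, they propose that the dissimilarities be geodesic distances on a compact $d$-dimensional manifold. We determine what this hypothesis yields. It implies rank at most $d$ on no closed manifold. On an analytic manifold it forces the $k$-th eigenvalue to decay like $\exp(-ck^{1/(d-1)})$, and hyperbolic manifolds show that the exponent $1/(d-1)$ is optimal. For many models and queries, the worst-case root mean square error of classical scaling is consequently of exact order $\sqrt{\log^{d-1}(mr)/(mr)}$, even with an oracle choice of dimension and shrinkage. The minimax rate is $1/\sqrt{mr}$. On smooth manifolds the loss is subpolynomial, and can exceed any prescribed subpolynomial factor.

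## 1 Introduction

Generative models whose weights are hidden can still be compared through their responses. The Data Kernel Perspective Space (DKPS) embedding of Helm et al. (2024) turns these responses into one vector per model. Acharyya et al. (2024) study its consistency. Acharyya et al. (2025), henceforth AAPP, prove a finite-sample bound when the doubly centered matrix $\mathbf B$ of squared population dissimilarities has constant rank $d$. Their Proposition 1, stated without proof, asserts that this holds when the dissimilarities are geodesic distances on a compact $d$-dimensional Riemannian manifold. They leave the relaxation of the rank assumption open.

In this paper, we show that the proposition fails on every closed manifold, and we find its optimal replacement. We then determine how far the concentration bound extends under the manifold hypothesis. In spectral norm the rate survives, provided that the embedding dimension grows like $\log^{d-1}(mr)$. In root mean square error it does not survive for classical scaling, although a nonlinear estimator recovers it.

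The underlying geometric question is how many dimensions a subset of a manifold can span if its geodesic distances are exactly Euclidean. A curved manifold as a whole is never Euclidean (see Feragen et al., 2015), and Berger (1981) characterizes constant curvature by identities among the distances of $d+2$ points. Lim and Mémoli (2022) and Ma and Stepanov (2024) study the indefinite spectrum of classical scaling on entire manifolds. The closest eigenvalue bound we know is that of Belkin (2018), who obtains $\exp(-ck^{1/d})$ for analytic radial kernels on arbitrary subsets of a $d$-dimensional cube. Altschuler and Parrilo (2023) show that kernel approximation improves on algebraic varieties. We are given no variety, but we prove that curvature confines every Euclidean subset to an analytic hypersurface of uniformly bounded complexity.

On the statistical side, Vishwanath and Arias-Castro (2025) prove that classical scaling is minimax optimal for noisy dissimilarities of a fixed-dimensional configuration. Peterfreund and Gavish (2021) improve it by eigenvalue shrinkage for noisy high-dimensional data. Our lower bound applies to both procedures.

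Section 2 explains the problem and Section 3 fixes the setting. The results are in Section 4, their limitations in Section 5, and the proofs in Section 6.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf H=\mathbf I_n-\mathbf 1\mathbf 1^T/n$. Throughout, $\mathcal M$ is a smooth closed (compact, connected, without boundary) Riemannian manifold of dimension $d\ge2$, with geodesic distance $\rho$. It is *analytic* if its metric is real-analytic, and *hyperbolic* if its sectional curvature is $-1$. Hyperbolic manifolds are analytic and exist in every dimension. The positive constants $c,C$ depend only on $\mathcal M$, on the response bound $L$, and on $\eta$ where it appears.

## 2 Background and Motivation

The DKPS dissimilarities are distances between vectors of mean responses, so they are always Euclidean. The manifold hypothesis asks that they also be geodesic. This is much stronger than asking that the mean responses lie on a submanifold.

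Call a finite set $S\subset\mathcal M$ *Euclidean* if it has a distance-preserving map $\iota$ into a Euclidean space. For weights $\mathbf w\in\mathbb R^S$ with sum zero, put
$$Q(\mathbf w)=-\tfrac12\sum_{x,y\in S}w_xw_y\,\rho(x,y)^2 .$$
By Theorem A, $S$ is Euclidean exactly when $Q\ge0$, and then
$$Q(\mathbf w)=\Big\|\sum_x w_x\iota(x)\Big\|^2. \tag{1}$$
Let $\tau(S)$ be the minimum of $Q$ over zero-sum unit vectors. It does not decrease on passing to a subset. We call $S$ a *simplex* if $\tau(S)>0$, that is, if $S$ is Euclidean and $\iota(S)$ is affinely independent.

A convex body in $\mathbb R^d$ contains no simplex with more than $d+1$ points. Curvature allows larger ones, and their statistical cost is governed by $\tau$.

## 3 Description of the embedding problem

Each of $n$ models answers each of $m$ queries $r$ times. The embedded responses are independent, lie in the ball of radius $L$ about the origin of $\mathbb R^p$, and are identically distributed over replicates. Let the $i$-th row $\boldsymbol\mu_i$ of $\boldsymbol\mu\in\mathbb R^{n\times mp}$ consist of the $m$ expected responses of model $i$, divided by $\sqrt m$. Define $\mathbf X$ in the same way from the sample means. Put
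$$\mathbf E=\mathbf X-\boldsymbol\mu,\qquad \mathbf B=\mathbf H\boldsymbol\mu\boldsymbol\mu^T\mathbf H,\qquad \hat{\mathbf B}=\mathbf H\mathbf X\mathbf X^T\mathbf H,\qquad \sigma=(mr)^{-1/2}.$$
The eigenvalues of $\mathbf B$ are $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. The columns of the DKPS embedding $\hat{\boldsymbol\psi}^{(k)}$ are the leading $\min\{k,n\}$ eigenvectors of $\hat{\mathbf B}$, scaled by the square roots of their eigenvalues.

The target is the configuration that reproduces the population dissimilarities, namely any $\boldsymbol\psi$ with $\boldsymbol\psi\boldsymbol\psi^T=\mathbf B$. This is the target of AAPP when $\operatorname{rank}\mathbf B=d$. We use the errors
$$\mathcal E_{\rm sp}(\hat{\boldsymbol\psi})=n^{-1/2}\inf_{\mathbf W}\|\hat{\boldsymbol\psi}\mathbf W-\boldsymbol\psi\|,\qquad \mathcal E_{\rm rms}(\hat{\boldsymbol\psi})=n^{-1/2}\inf_{\mathbf W}\|\hat{\boldsymbol\psi}\mathbf W-\boldsymbol\psi\|_F,$$
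where $\mathbf W$ is orthogonal and both matrices may be padded with zero columns. If $\operatorname{rank}\mathbf B=d$, $\lambda_d\ge cn$ and $n\ge m$, Theorem 2 of AAPP bounds both errors by $O(\sigma)$ under a log-concavity assumption.

We assume only the hypothesis of their Proposition 1.

**Assumption 1.** There are $\phi_1,\dots,\phi_n\in\mathcal M$ with $\|\boldsymbol\mu_i-\boldsymbol\mu_{i'}\|=\rho(\phi_i,\phi_{i'})$ for all $i,i'$.

AAPP also place $\mathcal M$ in some $\mathbb R^q$, which is no restriction by Nash's embedding theorem.

## 4 Theoretical results

Let $\Lambda_k(\mathcal M)$ be the supremum of $\lambda_k/n$ over all collections satisfying Assumption 1, with any $n,m,p,L$. Placing one model at each point of a simplex $S$ gives
$$\Lambda_{|S|-1}(\mathcal M)\ge\tau(S)/|S|. \tag{2}$$
Proposition 1 of AAPP would give $\Lambda_{d+1}=0$.

**Theorem 1.**

(a) *For every $\mathcal M$, $\Lambda_{d+1}(\mathcal M)>0$.*

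(b) *Let $\mathcal M$ be a surface of nonnegative curvature. Under Assumption 1, $\operatorname{rank}\mathbf B$ is at most $3$ if $\mathcal M$ is a sphere, at most $5$ if it is a projective plane, and at most $6$ otherwise. The round sphere, the round projective plane and the hexagonal flat torus attain these bounds.*

Duplicating all the models leaves $\lambda_k/n$ unchanged. Hence every closed manifold carries arbitrarily large collections for which no $d$-dimensional embedding is consistent. Part (b) gives a case where the rank is at least bounded. In general it is unbounded, and the correct statement concerns decay.

**Theorem 2.**

(a) *If $\mathcal M$ is analytic, then*
$$\Lambda_k(\mathcal M)\le C\exp(-ck^{1/(d-1)}).$$
*If $\mathcal M$ is hyperbolic, then also*
$$\Lambda_k(\mathcal M)\ge c\exp(-Ck^{1/(d-1)}).$$

(b) *For every $\mathcal M$, $\Lambda_k(\mathcal M)$ decays faster than every power of $k$. Conversely, if $a_k>0$ decays faster than every power of $k$, then some smooth metric on the $d$-torus has $\Lambda_k\ge a_k$ for all large $k$.*

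We turn to estimation. Put
$$k_*=\min\{m,\ \log^{d-1}(emr)\}.$$

**Theorem 3.** *Let $\mathcal M$ be analytic, let $n\ge m$, and suppose Assumption 1 holds. With probability at least $1-2e^{-n}$:*

(a) *$\mathcal E_{\rm sp}(\hat{\boldsymbol\psi}^{(k)})\le C\sigma$ for all $k\ge C\log^{d-1}(emr)$;*

(b) *$\mathcal E_{\rm rms}(\hat{\boldsymbol\psi}^{(k)})\le C\sigma\sqrt{k_*}$ for a $k$ that depends only on $\mathcal M,n,m,r$.*

*For smooth $\mathcal M$ and any $\eta>0$, the same holds with $(mr)^\eta$ in place of $\log^{d-1}(emr)$.*

This needs no eigenvalue gap and no log-concavity, and all the models may be distinct. The next theorem shows that neither the growth of the dimension nor the factor $\sqrt{k_*}$ can be avoided.

**Theorem 4.** *Let $\mathcal M$ be hyperbolic and $L\ge L_0(\mathcal M)$. Let $m\ge d$, $mr\ge C$ and $n\ge Cm$. There is a collection with $p=1$ that satisfies Assumption 1 and $\lambda_d\ge cn$, and has the following properties.*

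(a) *Every matrix $\hat{\boldsymbol\psi}$ with fewer than $ck_*$ columns has $\mathcal E_{\rm sp}(\hat{\boldsymbol\psi})\ge\sqrt\sigma/2$.*

(b) *With probability at least $1-Ce^{-cn}$, every matrix $\hat{\boldsymbol\psi}$ whose columns lie in the range of $\hat{\mathbf B}$ has*
$$\mathcal E_{\rm rms}(\hat{\boldsymbol\psi})\ge c\,\sigma\sqrt{k_*}.$$

*Moreover, let $h:\mathbb N\to[1,\infty)$ satisfy $h(t)=t^{o(1)}$. On some smooth $d$-torus, under the same conditions on $L,n,m,r$, a collection satisfying Assumption 1 has properties (a) and (b) with $\min\{m,h(mr)\}$ in place of $k_*$.*

Part (b) covers classical scaling in every dimension and every rescaling of its coordinates, even when these are chosen with knowledge of $\boldsymbol\psi$. Our last result shows that the loss belongs to the method.

**Theorem 5.** *Let $\mathcal M$ be analytic and $n\ge mp\log^{d+1}(emr)$, or let $\mathcal M$ be smooth and $n\ge mp(mr)^\eta$ with $\eta>0$. There is an estimator such that, under Assumption 1, $\mathcal E_{\rm rms}\le C\sigma$ with probability at least $1-e^{-n}$. Conversely, for $n\ge C$, every estimator has $\mathcal E_{\rm rms}\ge c\sigma$ with probability at least $1/2$ on some collection satisfying Assumption 1.*

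## 5 Discussion

The manifold hypothesis leaves each model at most $d$ degrees of freedom, but it can spread them over $\log^{d-1}(mr)$ linear directions above the noise level. Classical scaling pays for each direction, whereas the estimator of Theorem 5 does not.

Theorem 2 of AAPP assumes rank $d$ directly and is not contradicted here. Our lower bounds concern the configuration that reproduces the dissimilarities, and do not apply if only its first $d$ coordinates are wanted. We treat the regime $n\ge m$. The estimator of Theorem 5 uses knowledge of $\mathcal M$, and we do not claim that it is computationally efficient. We do not know whether the rank is bounded on round spheres of dimension at least three.

## 6 Appendix

Section 6.1 derives the theorems from the propositions of Section 6.2 and the lemmas of Section 6.3. Section 6.4 lists the results that we quote.

### 6.1 Proofs of presented results

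**Proof of Theorem 1.** (a) By (2), we need a simplex with $d+2$ points. If $\mathcal M$ is not flat, Lemma A.1 provides one.

If $\mathcal M$ is flat, let $\gamma$ be a shortest noncontractible loop. It is a closed geodesic, of length $\ell$ say. Distinct lifts of a point to $\mathbb R^d$ are at least $\ell$ apart, so the covering map preserves distances below $\ell/2$. Take the points $\gamma(0)$, $\gamma(\pm\ell/3)$ and $\exp_{\gamma(0)}(te_j)$ for $2\le j\le d$, where the $e_j$ are orthonormal normals to $\gamma$ and $t>0$ is small. Their distances are those of an equilateral triangle together with $d-1$ mutually orthogonal segments, attached at one vertex and normal to the plane of the triangle. This is a simplex.

(b) A collection of rank $N-1$ contains a simplex with $N$ points. Join each pair of these points by a minimizing geodesic. We claim that this embeds the complete graph $K_N$ in $\mathcal M$.

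No edge contains a third vertex, since all triangle inequalities are strict. Suppose two edges with a common vertex share an interior point. A minimizing geodesic is the unique minimizer from its endpoint to any of its interior points. Thus one edge extends the other and contains a third vertex, which is impossible.

Finally, suppose that edges $xx'$ and $yy'$ with four distinct endpoints meet at $o$. Let $v_x,v_{x'},v_y,v_{y'}\in T_o\mathcal M$ represent the four segments from $o$. There are $\alpha,\beta\in(0,1)$ with
$$\alpha v_x+(1-\alpha)v_{x'}=0=\beta v_y+(1-\beta)v_{y'}.$$
Take $\mathbf w=(\alpha,1-\alpha,-\beta,\beta-1)$. For the two pairs whose weights have equal signs, $\rho$ equals the distance in $T_o\mathcal M$. For the other four pairs it is at most that distance, by Theorem B(iii). Hence $Q(\mathbf w)\le\|\sum_z w_zv_z\|^2=0$, a contradiction.

As in Heawood's bound, Euler's formula now gives $\binom N2\le3(N-\chi)$ for $N\ge3$, where $\chi$ is the Euler characteristic. By Gauss–Bonnet, $\chi\in\{2,1,0\}$, so $N\le4,6,7$ respectively.

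Equilateral sets are simplices, and the following ones attain the bounds:

- the vertices of a regular tetrahedron on the sphere;
- the six diagonals of an icosahedron in the projective plane;
- the seven images of $\mathbb Z[\omega]$ in $\mathbb C/(3+\omega)\mathbb Z[\omega]$, where $\omega=e^{2\pi i/3}$. ∎

**Proof of Theorem 2.** If every $\boldsymbol\mu_i$ is within $\varepsilon$ of a subspace of dimension at most $k$, the Eckart–Young theorem gives
$$\sum_{j>k}\lambda_j\le n\varepsilon^2. \tag{3}$$
Also $\lambda_1\le n\operatorname{diam}(\mathcal M)^2$. The upper bounds therefore follow from Proposition A.1. The lower bounds follow from (2) and Propositions A.2 and A.3. ∎

**Proof of Theorem 3.** Given Proposition A.1, this is the standard analysis of a truncated singular value decomposition. Let $k\ge K(\sigma)$, with $K$ as in that proposition, and let $\mathbf Y_k$ be the best rank-$k$ approximation of $\mathbf H\mathbf X$. Up to padding and rotation, $\mathbf Y_k$ is $\hat{\boldsymbol\psi}^{(k)}$ and $\mathbf H\boldsymbol\mu$ is $\boldsymbol\psi$. On the event of Lemma A.3, Weyl's inequality and (3) give
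$$\|\mathbf Y_k-\mathbf H\boldsymbol\mu\|\le\sqrt{\lambda_{k+1}}+2\|\mathbf E\|\le C\sigma\sqrt n .$$
This proves (a).

By (3), $\mathbf Y_k-\mathbf H\boldsymbol\mu$ is within $\sigma\sqrt n$, in Frobenius norm, of a matrix of rank at most $2k$. Its Frobenius norm is therefore at most $C\sigma\sqrt{kn}$. Lemma A.3 also gives $\|\mathbf Y_n-\mathbf H\boldsymbol\mu\|_F\le\|\mathbf E\|_F\le C\sigma\sqrt{mn}$. For (b), take $k=\lceil K(\sigma)\rceil$ if this is less than $m$, and $k=n$ otherwise. ∎

**Proof of Theorem 4.** *The collection.* Let $N=1+\min\{m,\lfloor c_0\log^{d-1}(mr)\rfloor\}$. If $c_0$ is small and $mr$ is large, then $N\ge d+1$, and Proposition A.2 gives an $N$-point simplex $S\supset S_0$ with $\tau(S)/N\ge\sigma$. Embed it in $\mathbb R^m$ by Lemma A.4.

Assign at least $n/(4N)$ models to each point of $S$, and at least $n/(4d+4)$ to each point of $S_0$. A model at $x$ answers query $j$ with $\sqrt m\,\iota(x)_j+\xi$, where $\xi$ is standard normal conditioned on $[-1,1]$. The responses are bounded by $L_0$, and Assumption 1 holds.

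The nonzero $\lambda_j$ are eigenvalues of the scatter matrix $\boldsymbol\mu^T\mathbf H\boldsymbol\mu$, which increases in the semidefinite order when points are added. Therefore
$$\lambda_d\ge\frac{n\,\tau(S_0)}{4d+4},\qquad \lambda_{N-1}\ge\frac{n\,\tau(S)}{4N}\ge\frac{n\sigma}4 .$$

(a) A matrix of rank less than $N-1$ is at spectral distance at least $\sqrt{\lambda_{N-1}}$ from $\boldsymbol\psi$.

(b) Form at least $n/4$ disjoint pairs $\{i,i'\}$ of models with $\phi_i=\phi_{i'}$. Let $\mathbf P$ have the orthonormal rows $(\mathbf e_i-\mathbf e_{i'})^T/\sqrt2$. Then $\mathbf P\boldsymbol\psi=0$ and $\mathbf P\mathbf H\mathbf X=\mathbf P\mathbf E$. The entries of $\mathbf P\mathbf E/\sigma$ are independent and centered, have variance $\operatorname{Var}\xi$, and have bounded sub-Gaussian norm. By Theorem C and Lemma A.3, with probability at least $1-Ce^{-cn}$,
$$\|\mathbf P\mathbf E\mathbf t\|\ge c\sigma\sqrt n\,\|\mathbf t\|\ \text{ for all }\mathbf t\in\mathbb R^m,\qquad \|\mathbf E\|\le C\sigma\sqrt n\le 2C\sqrt{\lambda_{N-1}} .$$

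Take $\boldsymbol\psi$ with columns $\sqrt{\lambda_j}\,\mathbf u_j$, where the $\mathbf u_j$ are orthonormal eigenvectors of $\mathbf B$. Fix $\hat{\boldsymbol\psi}$, $\mathbf W$ and $j\le N-1$. Since $\hat{\mathbf B}$ and $\mathbf H\mathbf X$ have the same range, column $j$ of $\hat{\boldsymbol\psi}\mathbf W-\boldsymbol\psi$ is
$$\mathbf z=\mathbf H\mathbf X\mathbf t-\sqrt{\lambda_j}\,\mathbf u_j$$
for some $\mathbf t$. If $\|\mathbf t\|$ is below a small constant $c_1$, then
$$|\mathbf u_j^T\mathbf H\mathbf X\mathbf t|\le c_1\big(\sqrt{\lambda_j}+\|\mathbf E\|\big)\le\sqrt{\lambda_j}/2,$$
so $\|\mathbf z\|\ge\sqrt{\lambda_j}/2\ge\sigma\sqrt n/4$. Otherwise $\|\mathbf z\|\ge\|\mathbf P\mathbf E\mathbf t\|\ge cc_1\sigma\sqrt n$. Summing the squares over $j\le N-1$ proves (b).

*The smooth case.* Enlarging $h$, we may assume that $h(t)\to\infty$. The sequence $a_k=\sup\{t^{-1/2}:h(t)>k-1\}$ decays faster than every power of $k$. For large $mr$, Proposition A.3 gives a simplex with $\lceil h(mr)\rceil+1$ points and $\tau(S)/|S|\ge\sigma$. If it has more than $m+1$ points, keep only $m+1$ of them. The argument above now applies, with $S_0$ omitted. ∎

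**Proof of Theorem 5.** Let $\mathcal D$ be the family in Proposition A.4. The condition on $n$ gives $\log|\mathcal D|\le Cn$. Let $\Theta$ be the set of $n\times mp$ matrices whose rows all belong to a single member of $\mathcal D$. Let $\hat{\boldsymbol\theta}$ minimize $\|\mathbf X-\boldsymbol\theta\|_F$ over $\Theta$, and output $\mathbf H\hat{\boldsymbol\theta}$.

Some $\boldsymbol\theta^*\in\Theta$ has $\|\boldsymbol\theta^*-\boldsymbol\mu\|_F\le2\sigma\sqrt n$. Fix $\boldsymbol\theta=\boldsymbol\theta^*+\mathbf V\in\Theta$ with $\|\mathbf V\|_F^2\ge C_1n\sigma^2$, where $C_1\ge64$. If $\hat{\boldsymbol\theta}=\boldsymbol\theta$, then
$$\|\mathbf V\|_F^2\le2\langle\mathbf E,\mathbf V\rangle+2\langle\boldsymbol\mu-\boldsymbol\theta^*,\mathbf V\rangle\le2\langle\mathbf E,\mathbf V\rangle+\tfrac12\|\mathbf V\|_F^2 .$$
By Hoeffding's inequality, this has probability at most $\exp(-\|\mathbf V\|_F^2/(32L^2\sigma^2))$.

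Property (i) of Proposition A.4 gives $\sum_{\mathbf z\in Z}\exp(-\|\mathbf z-\mathbf y\|^2/(64L^2\sigma^2))\le C$ for every $Z\in\mathcal D$ and every $\mathbf y$. Split the exponent above into two halves, and sum one half row by row. The total probability of all such $\boldsymbol\theta$ is at most
$$e^{-C_1n/(64L^2)}\,|\mathcal D|\,C^n,$$
which is at most $e^{-n}$ for large $C_1$. This proves the upper bound.

The converse is a standard application of Fano's inequality. For $\mathbf s\in\{\pm1\}^n$, let model $i$ answer every query with $\pm L\mathbf e_1$, with mean $a\sigma s_i\mathbf e_1$, where $a$ is a small constant. Assumption 1 holds with two points of $\mathcal M$, and $\boldsymbol\psi=a\sigma\mathbf H\mathbf s$. A random choice yields $e^{cn}$ sign vectors with $|\mathbf s^T\mathbf 1|\le n/4$ and pairwise $|\mathbf s^T\mathbf s'|\le n/4$. Then $\|\mathbf H(\mathbf s\pm\mathbf s')\|^2\ge n$, so the targets are $a\sigma$-separated in $\mathcal E_{\rm rms}$. The pairwise Kullback–Leibler divergences are at most $Cnmr\,a^2\sigma^2=Ca^2n$. Fano's inequality gives the claim for small $a$. ∎

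### 6.2 Proofs of supporting propositions

**Proposition A.1.** *Let $S\subset\mathcal M$ be Euclidean with embedding $\iota$, and let $0<\varepsilon\le1$. Then all of $\iota(S)$ is within $\varepsilon$ of a linear subspace of dimension at most $K(\varepsilon)$. For any $\eta>0$ we may take $K(\varepsilon)=C\varepsilon^{-\eta}$. If $\mathcal M$ is analytic, we may take $K(\varepsilon)=C\log^{d-1}(e/\varepsilon)$.*

**Proof.** It suffices to give each point of $\mathcal M$ a neighborhood for whose subsets the claim holds. We then take a finite subcover and add the subspaces. The smooth case is immediate from Lemma A.2(ii) and (iii). If $\mathcal M$ is flat, small balls are isometric to balls of $\mathbb R^d$, and the claim is clear.

Let $\mathcal M$ be analytic and not flat. Take $U=(-\frac12,\frac12)^d$, $\Phi(x)=(x^\alpha)_\alpha$ and $\mathbf G$ from Lemma A.2. We identify $f\in\ell^2$ with the power series $f(x)=\langle f,\Phi(x)\rangle$.

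*Step 1: Euclidean sets lie in a compact family of hypersurfaces.* The curvature tensor is analytic, so it does not vanish identically on $U$. By Lemma A.1, there are zero-sum weights on a finite subset of $U$ with $Q(\mathbf w)<0$. The vector $v_0=\sum w_x\Phi(x)$ has constant coordinate zero and satisfies $\langle\mathbf Gv_0,v_0\rangle<0$. It is thus at some distance $\delta>0$ from the closed cone $\{v:\langle\mathbf Gv,v\rangle\ge0\}$.

Let $S\subset U$ be Euclidean. By (1), the span $V$ of $\{\Phi(x)-\Phi(y):x,y\in S\}$ lies in this cone. Normalizing the component of $v_0$ orthogonal to $V$ gives a unit vector $f$ such that $\langle f,v_0\rangle\ge\delta$ and $f(x)$ is constant on $S$. The constant is bounded by $\sup_U\|\Phi\|$, and subtracting it does not change $\langle f,v_0\rangle$. Hence $S$ lies in the zero set of a member of
$$\mathcal F=\{f\in\ell^2:\ \|f\|\le C,\ \langle f,v_0\rangle\ge\delta\}.$$
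This family is weakly compact, does not contain $0$, and does not depend on $S$.

*Step 2: a dominant monomial.* For $R\in(0,\frac12]^d$ and a power series $g$ with scalar or vector coefficients, put $\|g\|_R=\sum_\alpha\|g_\alpha\|R^\alpha$. We claim that every $f\in\mathcal F$ admits a pair $(R,\gamma)$ with
$$|f_\gamma|R^\gamma>\tfrac23\|f\|_R. \tag{4}$$
Take rationally independent $\theta_1,\dots,\theta_d\ge1$, and let $\gamma$ be the unique minimizer of $\langle\theta,\alpha\rangle$ on the support of $f$. With $R_i=t^{\theta_i}$, dominated convergence gives $R^{-\gamma}\|f\|_R\to|f_\gamma|$ as $t\to0$. This proves the claim.

For fixed $(R,\gamma)$, both sides of (4) are weakly continuous on $\mathcal F$, again by dominated convergence. By compactness, finitely many pairs suffice for all of $\mathcal F$. Let $R_0$ be the smallest coordinate of these finitely many $R$. Our neighborhood is $U'=(-R_0/2,R_0/2)^d$.

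*Step 3: division.* We use the contraction argument familiar from the Weierstrass–Grauert–Hironaka division theorem. Let $S\subset U'$ be Euclidean, with $f,R,\gamma$ as above. Since $f$ vanishes on $S$, (4) gives a series $h$ with $x^\gamma=h(x)$ on $S$ and $\|h\|_R\le R^\gamma/2$. By Lemma A.2(iii), $\iota=\mathbf b+g_0$ on $S$, where $g_0=\mathbf A\Phi$ satisfies $\|g_0\|_R\le2^d\|\mathbf G\|^{1/2}$.

Recursively write $g_j=u_j+x^\gamma q_j$, where no monomial of $u_j$ is divisible by $x^\gamma$, and put $g_{j+1}=hq_j$. Then $g_j=u_j+g_{j+1}$ on $S$. Since $\|g_j\|_R=\|u_j\|_R+R^\gamma\|q_j\|_R$, we have
$$\|u_j\|_R\le\|g_j\|_R,\qquad \|g_{j+1}\|_R\le\tfrac12\|g_j\|_R.$$
Thus $u=\sum_ju_j$ has $\|u\|_R\le C$, and $\iota=\mathbf b+u$ on $S$.

On $U'$, the terms of $u$ of degree above $J$ contribute at most $C2^{-J}$. Every monomial $x^\alpha$ of $u$ has $\alpha_i<\gamma_i$ for some $i$, so at most $|\gamma|(J+1)^{d-1}$ terms have degree at most $J$. For $J=\lceil\log_2(C/\varepsilon)\rceil$, their coefficients and $\mathbf b$ span the required subspace. ∎

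**Proposition A.2.** *Let $\mathcal M$ be hyperbolic. There is a simplex $S_0$ with $d+1$ points such that, for every $N\ge d+1$, some $N$-point simplex $S\supset S_0$ has $\tau(S)\ge\exp(-CN^{1/(d-1)})$.*

**Proof.** We use a grid on a horosphere. That such a set is Euclidean follows from Schoenberg's (1938) representation of radial metrics by mixtures of Gaussians. The quantitative bound follows the Fourier approach of Narcowich and Ward (1991).

In the upper half-space model, take the points $(2az/\ell,1)$ with $z\in\{0,\dots,\ell\}^{d-1}$. Fix $a\in(0,1]$ so small that the covering map onto $\mathcal M$ preserves distances on $[0,2a]^{d-1}\times\{1\}$. Then
$$\rho(z,z')=2\operatorname{arsinh}(a\|z-z'\|/\ell).$$
With $v=1-u^2$, we have
$$\operatorname{arsinh}^2\sqrt t=\int_0^1\!\!\int_0^\infty(1-e^{-svt})\,\frac{e^{-s}}{sv}\,ds\,du .$$
Indeed, both sides vanish at $t=0$, and both have derivative
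$$\int_0^1\frac{du}{1+vt}=\frac{\operatorname{arsinh}\sqrt t}{\sqrt{t(1+t)}}.$$
For zero-sum $\mathbf w$, and with $\beta=sva^2/\ell^2$, it follows that
$$Q(\mathbf w)=2\int_0^1\!\!\int_0^\infty\frac{e^{-s}}{sv}\sum_{z,z'}w_zw_{z'}e^{-\beta\|z-z'\|^2}\,ds\,du .$$

By Poisson summation, for $|\omega|\le\pi$,
$$\sum_{j\in\mathbb Z}e^{-\beta j^2+ij\omega}=\sqrt{\pi/\beta}\,\sum_{l\in\mathbb Z}e^{-(\omega+2\pi l)^2/(4\beta)}\ge\sqrt{\pi/\beta}\;e^{-\pi^2/(4\beta)} .$$
By Parseval's identity, the sum over $z,z'$ is at least $\big(\sqrt{\pi/\beta}\,e^{-\pi^2/(4\beta)}\big)^{d-1}\|\mathbf w\|^2$. Restrict the integral to $u\le\frac12$ and $\ell\le s\le\ell+1$, where $3a^2/(4\ell)\le\beta\le2$. This gives $Q(\mathbf w)\ge e^{-C\ell}\|\mathbf w\|^2$.

Let $S_0$ consist of $d+1$ of the $3^{d-1}$ grid points for $\ell=2$. It lies in every grid with $\ell$ even. Take the least even $\ell\ge2$ with $(\ell+1)^{d-1}\ge N$, and any $N$ points of that grid that include $S_0$. ∎

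**Proposition A.3.** *Let $a_k>0$ decay faster than every power of $k$. Some smooth metric on $\mathbb R^d/\mathbb Z^d$ has, for every large $N$, an $N$-point simplex $S$ with $\tau(S)/N\ge a_{N-1}$.*

**Proof.** We realize the additive constant of multidimensional scaling (Cailliez, 1983) by a change of metric. For each large $N$, let $S_N$ be the vertex set of a regular $N$-gon with circumradius $N^{-3}$ and center $(1/N,0,\dots,0)$. Put $\delta_N=N^{-5}$ and $b_N=(2Na_{N-1})^{1/2}$. Each vertex is at distance at least $N^{-3}(1-\cos(2\pi/N))\ge8\delta_N$ from the convex hull of the others. For large $N$, the $\delta_N$-neighborhoods of the convex hulls of the different polygons are disjoint.

Let $\chi\ge0$ be smooth and supported in $(0,1)$, with integral $1$. Multiply the flat line element at $y$ by
$$1+\sum_N\sum_{x\in S_N}\frac{b_N}{2\delta_N}\,\chi\Big(\frac{\|y-x\|}{\delta_N}\Big).$$
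The series converges in every $C^s$ norm, because $b_N$ decays faster than every power of $N$.

A path between distinct $x,y\in S_N$ crosses the annuli around both endpoints, and each crossing adds at least $b_N/2$ to its length. The straight segment adds exactly this much and meets no other annulus. Hence $\rho(x,y)=\|x-y\|+b_N$. By Theorem A,
$$Q(\mathbf w)=\Big\|\sum_x w_xx\Big\|^2-b_N\sum_{x,y}w_xw_y\|x-y\|+\frac{b_N^2}2\|\mathbf w\|^2\ge Na_{N-1}\|\mathbf w\|^2. \qquad∎$$

**Proposition A.4.** *There is a finite family $\mathcal D$ of finite subsets of $\mathbb R^{mp}$ such that:*

(i) *every member has at most $C(1+t)^d$ points in any ball of radius $t\sigma$, for all $t>0$;*

(ii) *for every collection satisfying Assumption 1, some member has a point within $2\sigma$ of each $\boldsymbol\mu_i$.*

*For any $\eta>0$ we can arrange that $\log|\mathcal D|\le Cmp(mr)^\eta$. If $\mathcal M$ is analytic, we can arrange that $\log|\mathcal D|\le Cmp\log^{d+1}(emr)$.*

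**Proof.** It suffices to treat one neighborhood $U$ of Lemma A.2, and then to form unions of members over a finite cover. Put $\delta=c_2\sigma^3$. Let $\Pi$ project onto the $K$ coordinates given by Lemma A.2(ii). Taking the exponent in that lemma at most $1/3$, we have $K\delta\le Cc_2^{2/3}\sigma^2$.

Consider all pairs $(S,\iota)$ in which $S\subset U$ is Euclidean and $\iota$ embeds it in the ball of radius $L$ in $\mathbb R^{mp}$. For each pair, choose at most $K$ anchors $a_j\in S$ so that the vectors $\Pi\Phi(a_j)$ form a basis of maximal volume for the span of $\Pi\Phi(S)$. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2004). By Cramer's rule, each $x\in S$ has $\Pi\Phi(x)=\sum_jt_j\Pi\Phi(a_j)$ with $|t_j|\le1$. The constant coordinate gives $\sum_jt_j=1$. By Lemma A.2,
$$\Phi(x)=\sum_jt_j\Phi(a_j)+O(K\delta),\qquad \iota(x)=\sum_jt_j\iota(a_j)+O(K\delta).$$

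The *type* of $(S,\iota)$ is the list of the $a_j$ and $\iota(a_j)$, rounded to fixed $\delta$-nets of $U$ and of the ball. There are at most $K(C/\delta)^{K(d+mp)}$ types. If $(S',\iota')$ has the same type, and $x'\in S'$ has coefficients $t_j'$, then
$$\Phi(x)-\Phi(x')=\sum_j(t_j-t_j')\Phi(a_j)+O(K\delta),$$
$$\iota(x)-\iota'(x')=\sum_j(t_j-t_j')\iota(a_j)+O(K\delta).$$
The weights $t_j-t_j'$ sum to zero. By (1), the form $v\mapsto\langle\mathbf Gv,v\rangle$ evaluated at the first sum equals the squared norm of the second sum. At $\Phi(x)-\Phi(x')$, this form equals $\rho(x,x')^2$. Both left sides are bounded, so for small $c_2$,
$$\big|\,\|\iota(x)-\iota'(x')\|^2-\rho(x,x')^2\big|\le CK\delta\le\sigma^2 .$$
The two distances therefore differ by at most $\sigma$.

For each type, put into $\mathcal D$ a maximal $2\sigma$-separated subset of the union of all the sets $\iota(S)$ of that type. This gives (ii), and the count of types gives the size bounds. The points of such a subset that lie in a ball of radius $t\sigma$ come from $\sigma$-separated points of $\mathcal M$ whose diameter is at most $(2t+1)\sigma$. Comparing volumes in $\mathcal M$ gives (i). ∎

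### 6.3 Proofs of Lemmas

**Lemma A.1.** *If the curvature tensor is nonzero at $o$, then every neighborhood of $o$ contains both a simplex with $d+2$ points and a finite set that is not Euclidean.*

**Proof.** Choose an orthonormal basis of $T_o\mathcal M$ such that the plane of $e_1,e_2$ has sectional curvature $\kappa\ne0$. Map the vectors $0,e_1,\dots,e_d,a(e_1+e_2)$ into $\mathcal M$ by $x\mapsto\exp_o(tx)$. By Theorem B(ii),
$$t^{-2}Q(\mathbf w)=\Big\|\sum_xw_xx\Big\|^2+\frac{t^2}6\sum_{x,y}w_xw_y\,\kappa(x,y)\|x\wedge y\|^2+O(t^3)\|\mathbf w\|^2 .$$
On zero-sum weights, the first form is positive semidefinite, and its kernel is spanned by $(2a-1,-a,-a,0,\dots,0,1)$. At that vector, the double sum equals $2\kappa a^2(1-2a)$. By perturbation of a simple eigenvalue, the least eigenvalue of $Q$ has the sign of this number for small $t$. The choices $a=1/4$ and $a=1$ give both signs. ∎

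**Lemma A.2.** *Fix $\eta>0$. Every point of $\mathcal M$ has a neighborhood $U$, a bounded Lipschitz map $\Phi:U\to\ell^2$ with one coordinate identically $1$, and a bounded symmetric operator $\mathbf G$, with the following properties.*

(i) *$-\frac12\rho(x,y)^2=\langle\mathbf G\Phi(x),\Phi(y)\rangle$ on $U\times U$.*

(ii) *For $0<\delta\le1$, there is a set of $K\le C\delta^{-\eta}$ coordinates, including the constant one, outside which every $\Phi(x)$ has norm at most $\delta$.*

(iii) *Every embedding of a Euclidean set $S\subset U$ has the form $\iota=\mathbf b+\mathbf A\Phi$, with $\mathbf A$ linear and $\|\mathbf A\|^2\le\|\mathbf G\|$.*

*If $\mathcal M$ is analytic, we may take $U=(-\frac12,\frac12)^d$ in suitable coordinates, $\Phi(x)=(x^\alpha)_\alpha$ and $K\le C\log^d(e/\delta)$.*

**Proof.** We use Theorem B(i). In the analytic case, rescale normal coordinates so that the Taylor series of $-\rho^2/2$ converges absolutely to it on $[-1,1]^{2d}$. Let $\mathbf G$ be the matrix of Taylor coefficients. On $U$ we have $\sum_{|\alpha|>J}x^{2\alpha}\le2^{d-J}$, which gives (ii).

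In the smooth case, multiply $-\rho^2/2$ by a cutoff in each variable. Expand the result in the real trigonometric basis $(e_\alpha)_{\alpha\in\mathbb Z^d}$ of a cube containing the support of the cutoff, with $e_0=1$. Put $\Phi_\alpha=(1+|\alpha|)^{-s}e_\alpha$. The Fourier coefficients decay faster than every power, so the resulting matrix $\mathbf G$ is absolutely summable. The coordinates with $|\alpha|>J$ have norm $O(J^{d/2-s})$. For large $s$, this gives (ii), and $\Phi$ is Lipschitz.

For (iii), define $\mathbf A\big(\sum w_x\Phi(x)\big)=\sum w_x\iota(x)$ for zero-sum weights on $S$. By (1) and (i), $\|\mathbf Av\|^2=\langle\mathbf Gv,v\rangle\le\|\mathbf G\|\|v\|^2$ on this subspace. Hence $\mathbf A$ is well defined, and we extend it by zero on the orthogonal complement. Then $\iota-\mathbf A\Phi$ is constant on $S$. ∎

**Lemma A.3.** *With probability at least $1-2e^{-n}$, both $\|\mathbf E\|^2\le32L^2\sigma^2(m+3n)$ and $\|\mathbf E\|_F^2\le16L^2\sigma^2mn$.*

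**Proof.** Let $\boldsymbol\xi_{ijl}$ be the centered responses. For a unit vector $\mathbf u\in\mathbb R^n$, we have $\|\mathbf E^T\mathbf u\|^2=\sigma^2\sum_{j\le m}Z_j^2$, where the variables $Z_j=\|r^{-1/2}\sum_{i,l}u_i\boldsymbol\xi_{ijl}\|$ are independent. Since $\mathbb EZ_j\le L$, the bounded differences inequality gives $\mathbb P(Z_j>L+t)\le e^{-t^2/(2L^2)}$. Using $Z_j^2\le2L^2+2(Z_j-L)_+^2$, we obtain
$$\mathbb E\,e^{Z_j^2/(8L^2)}\le2e^{1/4}\le e.$$
Thus $\sum_jZ_j^2\le8L^2(m+3n)$, except with probability $e^{-3n}$. A union bound over a $\frac12$-net of at most $5^n$ unit vectors gives the first claim with failure probability at most $e^{-n}$. The same moment bound, applied to the $mn$ independent blocks of $\mathbf E$, gives the second with failure probability at most $e^{-mn}$. ∎

**Lemma A.4.** *There is $L_0=L_0(\mathcal M)$ such that every Euclidean set with at most $m+1$ points has an embedding in $\mathbb R^m$ with all coordinates bounded by $(L_0-1)/\sqrt m$.*

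**Proof.** Embed the set in $\mathbb R^m$ with one point at the origin. Apply Proposition A.1 with $\eta=1$ and $\varepsilon=2^{-j}$, and add the subspaces successively. This gives $V_0\subset V_1\subset\cdots$ with $\dim V_j\le C2^j$ and every point within $2^{-j}$ of $V_j$. In an orthonormal basis adapted to this chain, every point has $\ell^1$ norm at most
$$C\operatorname{diam}(\mathcal M)+C\sum_{j\ge1}2^{j/2}\,2^{1-j}\le C.$$
Now apply the discrete cosine transform, an orthogonal matrix whose entries are bounded by $\sqrt{2/m}$. ∎

### 6.4 Key results used from other papers

**Theorem A** (Schoenberg, 1938). *A finite metric space embeds isometrically in a Euclidean space if and only if $Q(\mathbf w)\ge0$ for all zero-sum $\mathbf w$. For points of a Euclidean space and zero-sum $\mathbf w$, we have $\sum_{x,y}w_xw_y\|x-y\|\le0$.*

**Theorem B** (classical; see Meyer, 1989, for (ii) and (iii)).

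(i) *The function $\rho^2$ is smooth near the diagonal, and analytic there if $\mathcal M$ is analytic.*

(ii) *For $x,y\in T_o\mathcal M$, with $\kappa(x,y)$ the sectional curvature of a plane containing them,*
$$\rho(\exp_otx,\exp_oty)^2=t^2\|x-y\|^2-\tfrac13t^4\kappa(x,y)\|x\wedge y\|^2+O(t^5).$$

(iii) (Toponogov) *If the sectional curvature is nonnegative and $x,y\in T_o\mathcal M$ represent minimizing geodesics, then $\rho(\exp_ox,\exp_oy)\le\|x-y\|$.*

**Theorem C** (Vershynin, 2018, Theorem 4.6.1). *Let an $N\times m$ matrix have independent centered entries with variance one and sub-Gaussian norm at most $K$. With probability at least $1-2e^{-t^2}$, its $m$-th singular value is at least $\sqrt N-C_0K^2(\sqrt m+t)$, where $C_0$ is an absolute constant.*
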